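# Understanding the Price of Almost Sure No-Regret in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is Hannan consistent if its regret is sublinear almost surely against every adaptive adversary. We determine how well such an algorithm can perform on i.i.d. rewards. *First*, we show that Hannan consistency is incompatible with logarithmic regret. With probability one, a single adversary forces regret close to $T$, infinitely often, on Tsallis-INF and on every other algorithm with logarithmic stochastic regret. *Second*, we explain this by adapting the committal rate of policy optimization into a *committal index*, which is at most $1$ for every Hannan consistent algorithm. *Third*, we show that this condition is tight: on Bernoulli instances the optimal regret is asymptotic to an explicit constant times $\log T\log\log T$. *Finally*, we show that the extra factor is caused by adaptivity. An ensemble of cheap tests gives almost sure no-regret on every fixed reward sequence, with a leading constant arbitrarily close to that of Lai and Robbins.

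## 1 Introduction

Bandit algorithms are measured against two classical standards. On i.i.d. rewards, the best achievable regret is of order $\log T$ [8]. Against an arbitrary opponent, one asks for Hannan consistency [7, 5], meaning sublinear regret with probability one, which is achievable under bandit feedback [1].

Bubeck and Slivkins [4] initiated the study of algorithms for both settings. They combined $O(\log^2T)$ stochastic regret with a high-probability adversarial bound, leaving open whether $O(\log T)$ is possible. For adversarial *pseudo-regret* it is [2]. Tsallis-INF attains the optimal order in both settings [15], and recent work adds first-order guarantees [14]. For the regret actually incurred, Auer and Chiang [2] showed that stochastic regret $O(\log^\beta T)$ with $\beta<2$ excludes bounds of order $\sqrt T$, with high probability or in expectation.

These results leave the almost sure case open. Hannan consistency prescribes neither a regret rate nor a confidence level, and it forgives any finite number of failures. To our knowledge, it was not known whether it can be combined with logarithmic regret. We show that it cannot, and we find the exact price.

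Our approach comes from the committal rate of Mei, Dai, Xiao, Szepesvári and Schuurmans [9]. They separate sampling from updating by freezing the sampled action. They then decide an almost sure question by testing whether a series converges along the frozen trajectory, which yields a trade-off between speed and almost sure convergence. We freeze the *law of the feedback*. The learner sees exactly a stochastic bandit, while the rewards it does not see remain free. Our contributions are as follows.

- *First*, every algorithm with logarithmic stochastic regret violates Hannan consistency with probability one (Section 2).
- *Second*, the committal index gives a necessary condition for Hannan consistency that holds along almost every trajectory (Section 3).
- *Third*, one algorithm meets this condition with equality on all Bernoulli instances (Section 4).
- *Finally*, the factor $\log\log T$ disappears against oblivious adversaries (Section 5).

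All proofs are in the appendix.

## 2 Understanding Algorithm Preferability under Almost Sure Guarantees

There are $K\ge2$ arms. In round $t$, an *adversary* chooses rewards $x_t\in[0,1]^K$ using the past actions and private randomness. The algorithm chooses an arm $A_t$ using its past observations and an independent random seed, and observes $x_t(A_t)$. Its regret is
$$R_T=\max_a\sum_{t\le T}\big(x_t(a)-x_t(A_t)\big).$$
An adversary is *oblivious* if it ignores the actions.

**Definition 1.** An algorithm is *Hannan consistent* if $\limsup_T R_T/T\le0$ almost surely against every adversary.

This is the game-theoretic notion of [5]. The same name is used for a purely stochastic notion in [12].

### 2.1 Guarantees in Expectation

In a *stochastic instance* $\nu$, the rewards $x_t(a)\sim\nu_a$ are independent, with means $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a(T)$ count the pulls of $a$ up to time $T$. We write
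$$\bar R_T=\sum_a\Delta_a\,\mathbb E N_a(T),\qquad L(T)=\log T\cdot\log\log T.$$
Bernoulli instances always have means in $(0,1)$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

On Bernoulli instances, KL-UCB [6] attains the Lai–Robbins rate $\bar R_T\sim\sum_{a:\Delta_a>0}\Delta_a\log T/\mathrm{kl}(\mu_a,\mu^*)$. Tsallis-INF has $\bar R_T=O(\log T)$ when the optimal arm is unique. Against every adversary it also has pseudo-regret $\max_a\mathbb E\sum_{t\le T}(x_t(a)-x_t(A_t))=O(\sqrt{KT})$ [15].

### 2.2 The Anomalous Behaviour of Algorithms with Logarithmic Regret

A guarantee in expectation can coexist with nearly the worst possible behaviour along every trajectory.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is an adversary with rewards in $\{0,1\}$ and the following property. Every algorithm that has $\bar R_T=o(L(T))$ on Bernoulli instances with a unique optimal arm satisfies, against this adversary,*
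$$\limsup_{T\to\infty}R_T/T\ge1-\varepsilon\quad\text{almost surely.}$$

In particular, Tsallis-INF is not Hannan consistent, and no modification that keeps its logarithmic regret can make it so.

### 2.3 Why Do Finite-Horizon Bounds Not Decide the Question?

The lower bound of [2] fixes a horizon and improves a bad arm during a phase in which that arm is rarely pulled. To contradict Hannan consistency, one adversary must succeed infinitely often. However, a learner that catches an attempt can be more careful forever after.

This difference changes the answer. The high-probability obstruction of [2] already holds for oblivious adversaries, while almost sure guarantees separate the two kinds of adversary (Table 1).

| Adversarial guarantee | Stochastic regret | Source |
|---|---|---|
| Sublinear pseudo-regret | $\log T$ | [2, 15] |
| Sublinear regret a.s., oblivious adversaries | $\log T$ | Theorem 5 |
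| Sublinear regret a.s., all adversaries | $\log T\log\log T$ | Theorem 4 |

*Table 1: Best order achievable simultaneously on all Bernoulli instances with a unique optimal arm.*

## 3 Committal Index of Bandit Algorithms

We use an adversary that cannot be caught. Time is divided into geometrically growing windows, and in each window a hidden bit decides whether a bad arm is improved. When the bit is off, the arm is made worse by exactly the amount that keeps the observations i.i.d. This is posterior splitting in the sense of Aumann and Maschler [3]. The geometric windows, and the idea of abandoning an attempt that is being noticed, come from [2].

The learner now follows its stochastic trajectory. If it pulls the bad arm $n_k$ times in window $k$, the posterior probability of a missed improvement is roughly $e^{-dn_k}$ for a constant $d$. Almost sure success requires these probabilities to be summable, so $n_k$ must be of order at least $\log k$ on average. There are about $\log T$ windows before time $T$, which suggests the rate $L(T)$.

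The constant is the cost of the cheapest improvement that overtakes the best arm. For $0<p<q<1$, define
$$I(p,q)=\min\Big\{\int_0^1\mathrm{kl}(p,f(u))\,\frac{du}{u}\ :\ f:(0,1]\to(0,1),\ \int_0^1f(u)\,du\ge q\Big\}.$$
Lemma 4 reduces this to a one-dimensional integral. For small gaps, $I(p,q)\sim2\,\mathrm{kl}(p,q)$.

**Definition 2 (Committal index).** Run an algorithm $\mathcal A$ on a Bernoulli instance. Its committal index at a suboptimal arm $a$ is the random variable
$$\kappa(\mathcal A,a)=\limsup_{T\to\infty}\frac{L(T)}{I(\mu_a,\mu^*)\,N_a(T)}.$$

A large index means that the algorithm abandons $a$ quickly. By Fatou's lemma, logarithmic regret gives $\kappa=\infty$ almost surely.

**Theorem 2 (Committal index main theorem).** *Run a Hannan consistent algorithm $\mathcal A$ on a stochastic instance $\nu$, and let $a$ be suboptimal.*

*(i) If $\nu_a((\mu^*,1])>0$, then $\liminf_TN_a(T)/L(T)\ge c$ almost surely, where $c>0$ depends only on $\nu$.*

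*(ii) If $\nu$ is Bernoulli, then $\kappa(\mathcal A,a)\le1$ almost surely.*

Unlike the Lai–Robbins bound, this result assumes no regret rate on other stochastic instances.

## 4 The Regret–Consistency Trade-off

### 4.1 An Algorithm at the Boundary

The condition $\kappa\le1$ is not sufficient for Hannan consistency, since round-robin play has $\kappa=0$. We now construct a Hannan consistent algorithm with $\kappa=1$.

The algorithm runs Exp3-IX [10] on the arms that it cannot certify to be harmless. Following [4, 2], it keeps probing discarded arms at random, and following [2], it probes more after suspicious observations.

**Blocks.** For $j\ge1$ let
$$\ell_j=\log(j+2),\quad\delta_j=\ell_j^{-1/10},\quad t_j=\lceil(1+\delta_j)t_{j-1}\rceil,\quad B_j=(t_{j-1},t_j].$$
The recent blocks are indexed by $\mathcal W_j=\{j-W_j+1,\dots,j\}$, where $W_j=\lfloor\delta_j^{-3/2}\rfloor$. Choose an integer $t_0\ge K$ such that $K(\ell_j+\ell_j^2+j^2)\le\sqrt{|B_j|}$ for all $j$. This is possible because $|B_j|\ge t_0\delta_j(1+\delta_j)^{j-1}$. Let $G_j$ be the reward collected up to time $t_j$.

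**Certificates.** In block $j$, arm $a$ will be probed $n_{a,j}$ times on average. Let $V^1_{a,j}$ and $V^0_{a,j}$ be the sums of $x_t(a)$ and $1-x_t(a)$ over these probes. At the end of block $J$, put $\Gamma_J=\delta_J\mathbb Z\cap[-1/\delta_J,1/\delta_J]$. For $j\in\mathcal W_J$ and $y\in[0,1]$, suppressing $a$ and $J$ from the notation, define
$$D_j(y)=\max_{\alpha,\beta\in\Gamma_J}\Big\{\alpha V^1_{a,j}+\beta V^0_{a,j}-n_{a,j}\big(ye^\alpha+(1-y)e^\beta-1\big)\Big\}\ge0.$$
This measures the evidence against arm $a$ having averaged $y$ over block $j$. With $z_J=\ell_J+2\log\ell_J+2W_J\log|\Gamma_J|$ and $\max\emptyset=0$, set
$$U_{a,J}=t_{J-W_J}+\max\Big\{\sum_{j\in\mathcal W_J}|B_j|\,y_j\ :\ y_j\in[0,1],\ \sum_{j\in\mathcal W_J}D_j(y_j)\le z_J\Big\}.$$

**Algorithm 1.** Play the arms in turn for $t_0$ rounds. Then, in each block $j$:

1. Let $\hat\mu_a$ be the average of all rewards observed from $a$ before the block. The *leader* is an arm attaining $\hat\mu^*=\max_a\hat\mu_a$.
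2. Let $n^0_{a,j}$ be $(1+\delta_j^{1/4})\,\delta_j\ell_j/I(\hat\mu_a,\hat\mu^*)$, projected onto $[\ell_j^{1/2},\ell_j]$. If $0<\hat\mu_a<\hat\mu^*<1$ fails, let $n^0_{a,j}=\ell_j$.
3. Obtain $n_{a,j}$ by adding $0$, $\ell_j^2$ or $j^2$ to $n^0_{a,j}$, according as zero, one or at least two blocks of $\mathcal W_j\setminus\{j\}$ are flagged for $a$.
4. Arm $a$ is *asleep* if $j\ge2$, $a$ is not the leader, and $U_{a,j-1}+|B_j|\le G_{j-1}$. Start a fresh copy of Exp3-IX, with horizon $|B_j|$, on the arms that are awake.
5. In each round, independently, probe at most one arm, choosing each $a$ with probability $n_{a,j}/|B_j|$. If an arm is probed, play it and give Exp3-IX the reward $0$. Otherwise follow Exp3-IX.
6. Flag the block for $a$ if $|V^1_{a,j}/n_{a,j}-\hat\mu_a|>2\delta_j$ or $|V^0_{a,j}/n_{a,j}-(1-\hat\mu_a)|>2\delta_j$.

**Theorem 3.** *Algorithm 1 has the following properties.*

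*(i) Against every adversary, almost surely, $R_T\le C\sqrt T(\log\log T)^{11/10}$ for all large $T$, where $C$ depends only on $K$.*

*(ii) On every stochastic instance with means in $(0,1)$, each suboptimal arm satisfies $\limsup_T\mathbb EN_a(T)/L(T)\le1/I(\mu_a,\mu^*)$.*

### 4.2 The Exact Trade-off

**Theorem 4 (Regret–consistency trade-off).** *On every Bernoulli instance, every Hannan consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\bar R_T}{\log T\log\log T}\ \ge\ \sum_{a:\Delta_a>0}\frac{\Delta_a}{I(\mu_a,\mu^*)}.$$
*Algorithm 1 is Hannan consistent, and its ratio converges to the right side on every Bernoulli instance.*

*More generally, the optimal order is $\log T\log\log T$ on every instance with means in $(0,1)$ in which the reward of some suboptimal arm exceeds $\mu^*$ with positive probability.*

Thus the whole price is paid for almost sure sublinearity. Strengthening $o(T)$ to the nearly $\sqrt T$ rate of Theorem 3 adds nothing to the leading term.

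## 5 Oblivious Adversaries and Ensemble Methods

A fixed reward sequence cannot withdraw an improvement when the learner starts to investigate it. We exploit this with an *audit*, a sequential test that has constant expected cost and a constant chance of confirming such an improvement. As in the ensemble method of [9], independent copies make failure exponentially unlikely. We enlarge the ensemble permanently after each alarm, so the failure probabilities become summable.

**Algorithm 2.** The inputs are a bandit algorithm $\mathcal B$ and $\varepsilon\in(0,1]$. A single copy of $\mathcal B$ is used, and it sees only the rounds it controls. Epoch $k=k_0,k_0+1,\dots$ has a warm-up of $w_k=\lceil2^{0.9k}\rceil$ rounds and a main part of $2^k$ rounds, where $k_0$ is a large absolute constant. Let $v$ be the number of alarms in earlier epochs.

1. $\mathcal B$ controls the warm-up. Let $b$ be the arm it plays most often there.
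2. For each integer *scale* $1\le m\le\sqrt k$, put $\eta=2^{-m}$ and split the main part into $2^m$ consecutive segments of length $n=\eta2^k$. For each segment and each $a\ne b$, launch an independent Poisson number of independent audits, with mean $\varepsilon(1+v)16^{-m}$.
3. An audit draws a uniform position $\tau\in\{1,\dots,n\}$ in its segment. Put $l_i=n(\eta/4)^i$, and discard the audit if $\tau<l_1$. Otherwise, stage $i=1,\dots,\lceil\log_2k\rceil$ occupies the positions $S_i=(\tau-l_i,\tau-l_{i+1}]$.
4. Put $s_i=70\cdot2^i/\eta^2$. In each round of $S_i$, independently, the audit requests $a$ with probability $s_i/|S_i|$, requests $b$ with the same probability, and otherwise requests nothing. Let $Z_i$ be the reward from its requests for $a$ minus the reward from its requests for $b$. The stage *passes* if $Z_i\ge\eta s_i/2$. The audit stops at its first failed stage.
5. In the main part, play the requested arm if there is one, and otherwise let $\mathcal B$ play. Raise an *alarm* when an audit passes its last stage, when two audits request the same round, or when $\mathcal B$ has played arms other than $b$ a total of $w_k$ times in the main part.
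6. After an alarm, run a fresh Exp3-IX for the rest of the epoch.

**Theorem 5.** *Against every oblivious adversary, Algorithm 2 has $\limsup_TR_T/T\le0$ almost surely. On each stochastic instance with a unique optimal arm and $\bar R_T(\mathcal B)=O(\log T)$, it satisfies*
$$\bar R_T\le\bar R_T(\mathcal B)+C\varepsilon\log T+C,$$
*where $C$ depends on $\mathcal B$ and the instance, but not on $\varepsilon$ or $T$.*

With KL-UCB as $\mathcal B$, the leading constant on each such Bernoulli instance tends to the Lai–Robbins constant as $\varepsilon\to0$. By Theorem 1, the same algorithm fails almost surely against an adaptive adversary.

## 6 Discussions

### 6.1 Deterministic Rewards

The adversary of Section 3 hides in the reward noise. Some assumption such as that of Theorem 2(i) is therefore needed. In the noiseless setting of [9], exploration at rate $1/t$ is enough.

**Proposition 1.** *For each $\varepsilon\in(0,1]$ there is a Hannan consistent algorithm with $\bar R_T\le K+\varepsilon\log T$ on every instance with deterministic rewards.*

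### 6.2 Learning in Games

Hannan consistency is the usual hypothesis under which empirical play converges almost surely to the set of coarse correlated equilibria [5]. The adversary of Theorem 1 is an opponent's strategy in a fixed finite game with action set $\{0,1\}^K$. Hence that hypothesis fails for algorithms with logarithmic regret, even in finite games. We make no claim about their behaviour in self-play.

## 7 Conclusion and Future Work

Freezing the feedback turns Hannan consistency into a summability condition on an ordinary stochastic bandit. The resulting price is a factor $\log\log T$, with a sharp constant on Bernoulli instances. It disappears if the adversary is oblivious or the rewards are noiseless.

Our results are asymptotic, and the algorithms are not tuned for practical horizons. Two questions remain: the exact constant for non-Bernoulli rewards, and whether the term $C\varepsilon\log T$ in Theorem 5 can be removed for an optimal base algorithm.

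# Appendix

Appendices A–D follow the order of the main text. Appendix E collects the supporting results.

## A Proofs for the Committal Index (Sections 2 and 3)

Fix an instance $\nu$, an arm $a$, reals $r,\Lambda>1$ and an integer $W\ge1$. Let $\varphi_1,\dots,\varphi_W$ be probability densities with respect to $\nu_a$, with values in $[1/\Lambda,\Lambda]$. Put
$$d_i=-\int\log\varphi_i\,d\nu_a\ge0,\qquad F=\sum_{i=1}^W(r-1)r^{-i}\int x\,\varphi_i(x)\,\nu_a(dx).$$

Fix also $\rho\in(0,1/\Lambda)$ and a shift $h\in\{0,\dots,W-1\}$. Let $T_k=r^{kW+h}$. For $k\ge1$, *window* $k$ consists of the integers in $(T_{k-1},T_k]$. For $t\in(T_kr^{-i},T_kr^{1-i}]$ with $1\le i\le W$, write $\varphi^t=\varphi_i$ and $d^t=d_i$. Set $d^t=0$ for $t\le T_0$.

**Lemma 1 (Frozen feedback).** *There is an adversary such that, for every algorithm, the process $(A_t,x_t(A_t))_{t\ge1}$ has the same law as on $\nu$, and almost surely at least one of the following holds:*
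$$\limsup_TR_T/T\ge F-\mu^*,\tag{1}$$
$$\liminf_T\frac1{L(T)}\sum_{t\le T}\mathbb I\{A_t=a\}(d^t+\epsilon)\ge\frac{1-\Lambda\rho}{W\log r}\quad\text{for all }\epsilon>0.\tag{2}$$

*Proof.* **First part: the adversary.** The other arms always receive independent rewards from $\nu$, and so does $a$ up to time $T_0$. The adversary draws independent variables $H_k\sim\mathrm{Bernoulli}(\rho)$ and $Y_t\sim\varphi^t\nu_a$.

It keeps a number $\pi$, which is reset to $\rho$ at the start of each window. A round is *live* if $\pi\le1/\Lambda$ at its start. In a live round $t$ of window $k$:

- If $H_k=1$, it sets $x_t(a)=Y_t$.
- If $H_k=0$, it draws $x_t(a)$ afresh with density $(1-\pi\varphi^t)/(1-\pi)$ with respect to $\nu_a$. This is a density because $\pi\varphi^t\le1$.
- Afterwards, if $A_t=a$, it replaces $\pi$ by $\pi\varphi^t(x_t(a))$.

In other rounds, $x_t(a)$ is drawn afresh from $\nu_a$ and $\pi$ is unchanged. Thus $0<\pi\le1$ throughout.

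**Second part: the observations.** Condition on the algorithm's seed, the observations so far, and $H_1,\dots,H_{k-1}$. These determine the next action. We claim that, throughout window $k$, the conditional probability of $H_k=1$ is $\pi$.

This holds at the start of the window. If $a$ is pulled in a live round, its reward has conditional density
$$\pi\varphi^t+(1-\pi)\,\frac{1-\pi\varphi^t}{1-\pi}=1,$$
and Bayes' rule gives the posterior $\pi\varphi^t(x_t(a))$. Every other observation is a fresh draw from $\nu$. The claim follows by induction, and so does the statement about the law of the observations.

Within a window, $\pi$ is therefore a nonnegative martingale started at $\rho$. Let $\pi_k$ be its final value, and call the window *clean* if $\pi_k\le1/\Lambda$. All rounds of a clean window are live. By the maximal inequality, each window is clean with conditional probability at least $1-\Lambda\rho$ given the earlier observations. By Fact 2, the number $n'$ of clean windows among the first $n$ satisfies
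$$\liminf_nn'/n\ge1-\Lambda\rho\quad\text{a.s.}\tag{3}$$
Define $S=\sum_k\pi_k\,\mathbb I\{k\text{ clean}\}$.

**Third part: $S=\infty$ implies (1).** Let $\mathcal G_k$ be generated by the seed, the observations up to $T_k$, and $H_1,\dots,H_{k-1}$. The event $E_k=\{H_k=1,\ k\text{ clean}\}$ belongs to $\mathcal G_{k+1}$, and
$$\mathbb P(E_k\mid\mathcal G_k)=\pi_k\,\mathbb I\{k\text{ clean}\}.$$
By Fact 1, almost surely on $\{S=\infty\}$, infinitely many $E_k$ occur.

On $E_k$, arm $a$ earns the sum of the $Y_t$ over window $k$. By Hoeffding's inequality and the Borel–Cantelli lemma, this sum is $(F+o(1))T_k$ almost surely. By the second part and Fact 2, the algorithm earns at most $(\mu^*+o(1))T_k$ up to time $T_k$. This gives (1).

**Fourth part: $S<\infty$ implies (2).** Every $\pi_k$ is at most $1$. Jensen's inequality over the clean windows, together with (3), gives
$$\sum_{k\le n}\log\frac1{\pi_k}\ge n'\log\frac{n'}S\ge(1-\Lambda\rho-o(1))\,n\log n.$$
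The left side equals $n\log(1/\rho)$ plus the sum of $-\log\varphi^t(x_t(a))$ over the live pulls of $a$ up to $T_n$. These terms are bounded and have conditional means $d^t\ge0$. By Fact 2, their sum is at most
$$\sum_{t\le T_n}\mathbb I\{A_t=a\}(d^t+\epsilon)+O(1).$$
For $T_n\le T<T_{n+1}$ we have $n\log n\sim L(T)/(W\log r)$, which gives (2). ∎

**Proof of Theorem 1.** Take the Bernoulli instance with $\mu_1=\varepsilon/3$ and all other means $\varepsilon/6$. Apply Lemma 1 with $a=2$, $W=1$, $r=3/\varepsilon$ and $\varphi_1\nu_2=\mathrm{Bernoulli}(1-\varepsilon/3)$, and with any admissible $\Lambda$ and $\rho$. Then
$$F-\mu^*=(1-\varepsilon/3)^2-\varepsilon/3\ge1-\varepsilon.$$
The hypothesis and Fatou's lemma give $\liminf_TN_2(T)/L(T)=0$ almost surely on $\nu$, and hence also against the adversary. So (2) fails almost surely, and (1) holds. ∎

**Proof of Theorem 2.** Suppose the parameters satisfy $F>\mu^*$. Hannan consistency excludes (1), so (2) holds almost surely against the adversary of each shift $h$. Event (2) depends only on the actions. It therefore holds almost surely on $\nu$ itself, for all $W$ shifts at once.

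For each $t>r^W$, the values of $d^t$ over the $W$ shifts are $d_1,\dots,d_W$ in some order. Sum (2) over $h$, and let $\epsilon$ and $\rho$ tend to $0$ along sequences. We obtain
$$\liminf_T\frac{N_a(T)}{L(T)}\ge\frac1{\log r\cdot\sum_id_i}\quad\text{a.s.}\tag{4}$$

**(i)** Take $W=1$ and $\varphi_1(x)=\beta+(1-\beta)\,\mathbb I\{x>\mu^*\}/\nu_a((\mu^*,1])$. For small $\beta>0$ and large $r$ we have $F>\mu^*$, so (4) applies.

**(ii)** Fix $q\in(\mu^*,1)$. Let $f$ be the minimizer for $I(\mu_a,q)$ from Lemma 4, which is increasing and at least $\mu_a$. Take $\varphi_i\nu_a=\mathrm{Bernoulli}(f(r^{-i}))$. Then $F$ is a lower Riemann sum of $f$ over $(r^{-W},1]$. Hence $F>\mu^*$ once $r$ is close to $1$ and $W$ is large. By monotonicity,
$$\log r\sum_id_i=\sum_i\int_{r^{-i}}^{r^{1-i}}\mathrm{kl}\big(\mu_a,f(r^{-i})\big)\frac{du}u\le I(\mu_a,q).$$
Apply (4) and let $q\downarrow\mu^*$. ∎

## B Proofs for the Regret–Consistency Trade-off (Section 4)

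The definitions give
$$\log t_j\sim\sum_{i\le j}\delta_i\sim j\delta_j,\qquad\log\log t_j\sim\ell_j,\qquad t_j\le2t_{j-1}.\tag{5}$$
Also $W_{j+1}-W_j\le1$, so $j-W_j$ is nondecreasing.

**Lemma 2 (Validity of certificates).** *Against every adversary,*
$$\mathbb P\Big(\sum_{t\le t_J}x_t(a)>U_{a,J}\Big)\le\frac1{(J+2)\log^2(J+2)}.$$

*Proof.* Fix $\alpha_j,\beta_j\in\Gamma_J$ for $j\in\mathcal W_J$. In a round $t\in B_j$, condition on the past and on $x=x_t(a)$. Let $\chi$ indicate a probe of $a$. Convexity of the exponential and $1+u\le e^u$ give
$$\mathbb E\,e^{\chi(\alpha_jx+\beta_j(1-x))}\le\exp\Big\{\frac{n_{a,j}}{|B_j|}\big(xe^{\alpha_j}+(1-x)e^{\beta_j}-1\big)\Big\}.$$
Let $\bar x_j$ be the average of $x_t(a)$ over $B_j$. Iterating this bound shows that the exponential of
$$\sum_{j\in\mathcal W_J}\Big[\alpha_jV^1_{a,j}+\beta_jV^0_{a,j}-n_{a,j}\big(\bar x_je^{\alpha_j}+(1-\bar x_j)e^{\beta_j}-1\big)\Big]$$
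has expectation at most $1$. Markov's inequality and a union bound over the $|\Gamma_J|^{2W_J}$ choices give
$$\mathbb P\Big(\sum_jD_j(\bar x_j)>z_J\Big)\le e^{-\ell_J}\ell_J^{-2}.$$
Outside this event, $(\bar x_j)$ is feasible in the definition of $U_{a,J}$. The earlier rounds contribute at most $t_{J-W_J}$. ∎

**Lemma 3 (Awake arms).** *Let $z\ge0$. Given the past before block $j$, with probability at least $1-3e^{-z}$, every awake arm $a$ and every $T\in B_j$ satisfy*
$$\sum_{t\in B_j,\,t\le T}\big(x_t(a)-x_t(A_t)\big)\le C(1+z)\sqrt{|B_j|},$$
*where $C$ depends only on $K$.*

*Proof.* Exp3-IX faces the rewards $x_t(a)\,\mathbb I\{\text{no probe at }t\}$, so Lemma 5 applies. Each probe adds at most $1$ to the regret. The number $X$ of probes is binomial with mean at most $\sqrt{|B_j|}$, so $\mathbb Ee^X\le e^{2\sqrt{|B_j|}}$. Thus $X\le2\sqrt{|B_j|}+z$ with probability at least $1-e^{-z}$. ∎

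**Proof of Theorem 3(i).** Take $z=2\ell_j$ in Lemma 3. The failure probabilities in Lemmas 2 and 3 are then summable. Almost surely there is a $j_0$ such that both conclusions hold for all arms and all $j\ge j_0$.

If $a$ is asleep in a block $j>j_0$, then for every $T\in B_j$,
$$\sum_{t\le T}x_t(a)\le U_{a,j-1}+|B_j|\le G_{j-1}\le\sum_{t\le T}x_t(A_t).$$
So the cumulative regret against $a$ is nonpositive throughout such a block. Apply Lemma 3 to the blocks after the last such block, or after $j_0$ if there is none. For $T\in B_J$ this gives
$$R_T\le t_{j_0}+3C\ell_J\sum_{j\le J}\sqrt{t_j}.$$
Since $t_j\le t_J(1+\delta_J)^{j-J}$, the sum is $O(\sqrt{t_J}/\delta_J)$. Now use (5). ∎

**Proof of Theorem 3(ii).** Fix a suboptimal arm $a$. Write $p=\mu_a$, $q=\mu^*$ and $I=I(p,q)$, and take $\psi,y_p,g,\theta$ from Lemma 4. Constants may depend on the instance. Events indexed by $J$ are *negligible* if their probabilities are $O(e^{-cJ})$ for some $c>0$.

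**First part: estimates.** Let $\mathcal E_j$ be the event that $|\hat\mu_b-\mu_b|\le\delta_j$ for all arms $b$ at the start of block $j$.

The number of earlier probes of an arm dominates a sum of independent Bernoulli variables with mean $\sum_{i<j}\ell_i^{1/2}\sim j\ell_j^{1/2}$. By the Chernoff bound, it is at least $j\ell_j^{1/2}/2$ outside a negligible event. The successive rewards observed from an arm are i.i.d., and
$$\sum_{n\ge j\ell_j^{1/2}/2}2e^{-2n\delta_j^2}=O\big(\delta_j^{-2}e^{-j\ell_j^{3/10}}\big).$$
By Hoeffding's inequality and a union bound over the sample size, $\mathcal E_j^c$ is negligible.

For large $j$, on $\mathcal E_j$ the leader is optimal. The projection in step 2 is inactive for $a$, because $\delta_j\ell_j=\ell_j^{9/10}$. Smoothness of $I$ then gives
$$n^0_{a,j}=\big(1+\delta_j^{1/4}+O(\delta_j)\big)\,\delta_j\ell_j/I.\tag{6}$$

**Second part: flags.** Given the past, $V^1_{a,j}$ and $V^0_{a,j}$ are each sums of independent $[0,1]$-valued variables, with means $n_{a,j}p$ and $n_{a,j}(1-p)$. By Bernstein's inequality, on $\mathcal E_j$ the conditional probability of a flag is at most $4\exp(-\delta_j^2n_{a,j}/3)$.

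Let $Q_J$ count the blocks of $\mathcal W_J$ flagged for $a$. For $j\in\mathcal W_J$, the set $\mathcal W_j$ contains every earlier block of $\mathcal W_J$. So the first, second and third flagged blocks have $n_{a,j}$ at least $\ell_j^{1/2}$, $\ell_j^2$ and $j^2$ respectively. A union bound over $\mathcal W_J$ gives, for large $J$,
$$\mathbb P(Q_J\ge1)\le e^{-c\ell_J^{3/10}},\qquad\mathbb P(Q_J\ge2)\le e^{-c\ell_J^{9/5}},$$
and shows that $\{Q_J\ge3\}$ is negligible. Using (6), $n^0_{a,J}\le\ell_J$ and $J^2\le e^{2\ell_J}$, we obtain
$$\mathbb En_{a,J}\le\mathbb En^0_{a,J}+\ell_J^2\,\mathbb P(Q_J\ge1)+J^2\,\mathbb P(Q_J\ge2)=(1+o(1))\,\delta_J\ell_J/I.\tag{7}$$

**Third part: the certificate is small.** Let $J$ be large, and write $\delta,\ell,W$ for $\delta_J,\ell_J,W_J$. Assume that $Q_J\le2$ and that $\mathcal E_j$ holds for all $j\in\mathcal W_J$. This excludes only a negligible event.

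On $\mathcal W_J$, the ratios $\delta_j/\delta$ and $\ell_j/\ell$ are $1+O(W/J)$. Hence (6) gives
$$n_{a,j}\ge n_*:=(1+\delta^{1/4}/2)\,\delta\ell/I.$$

Put $u_j=t_j/t_J$. For an unflagged $j\in\mathcal W_J$, let $s=\theta u_j$ and $f=y_p(s)$. The numbers $\log(p/f)$ and $\log((1-p)/(1-f))$ are bounded, so we may choose $\alpha,\beta\in\Gamma_J$ within $\delta$ of them. Also $V^1_{a,j}/n_{a,j}=p+O(\delta)$ and $V^0_{a,j}/n_{a,j}=1-p+O(\delta)$. The equation for $y_p(s)$ gives the identity
$$y\,\frac pf+(1-y)\,\frac{1-p}{1-f}-1=-s(y-f).$$
Therefore, for all $y\in[0,1]$,
$$D_j(y)\ge n_{a,j}\big[\mathrm{kl}(p,f)+s(y-f)-C\delta\big]=n_{a,j}\big[sy-\psi(s)-C\delta\big].$$
Since $D_j\ge0$, we may replace $n_{a,j}$ by $n_*$. For the at most two flagged blocks, we use $D_j(y)\ge0\ge n_*[sy-\psi(s)-\theta]$.

Sum these bounds, and use $\psi(s)=sg(s)$ and $W\delta^2\le\sqrt\delta$. Every feasible vector $(y_j)$ satisfies
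$$\frac{\delta z_J}{n_*}\ge\theta\sum_{j\in\mathcal W_J}\delta u_j\big(y_j-g(\theta u_j)\big)-O(\sqrt\delta).\tag{8}$$

We have $\delta u_j=(1+O(\delta))(u_j-u_{j-1})$ and $u_j-u_{j-1}=|B_j|/t_J$. Since $g$ is increasing with values in $(0,1)$, and the mesh is $O(\delta)$,
$$\theta\sum_{j\in\mathcal W_J}(u_j-u_{j-1})\,g(\theta u_j)\le\int_0^\theta g(s)\,ds+O(\delta)=\theta q-I+O(\delta).$$
Moreover $z_J=(1+O(\delta))\ell$. Substituting into (8) gives
$$\theta\Big(\frac1{t_J}\sum_j|B_j|y_j-q\Big)\le\frac{\delta z_J}{n_*}-I+O(\sqrt\delta)=-\frac I2\,\delta^{1/4}+O(\sqrt\delta).$$
Finally, $t_{J-W}/t_J\le(1+\delta)^{-W}=O(\delta)$. Hence, for some $c>0$,
$$U_{a,J}\le(q-c\,\delta^{1/4})\,t_J.\tag{9}$$
This also holds if the feasible set is empty.

**Fourth part: the arm sleeps.** On $\mathcal E_j$, the leader is optimal and awake. Apply Lemma 3 with $z=J$, and apply Hoeffding's inequality to the leader's rewards in $B_j$. Outside a negligible event, the algorithm earns at least $q|B_j|-O(J\sqrt{t_J})$ in every block $j\in\mathcal W_J$. By (5), $t_J$ grows faster than every power of $J$, so
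$$G_J\ge(q-O(\delta))\,t_J.$$

Now $|B_{J+1}|=O(\delta t_J)$, and $a$ is not the leader on $\mathcal E_{J+1}$. By (9), $a$ is asleep in block $J+1$ outside a negligible event. Since $\log t_J=o(J)$, the expected total length of the blocks in which $a$ is awake is finite.

For $T\in B_J$, (7) and (5) now give
$$\mathbb EN_a(T)\le O(1)+\sum_{j\le J}\mathbb En_{a,j}\le(1+o(1))\,\frac{\ell_J\sum_{j\le J}\delta_j}I=(1+o(1))\,\frac{L(T)}I.\qquad∎$$

**Proof of Theorem 4.** The lower bounds follow from Theorem 2 and Fatou's lemma. The upper bounds and the Hannan consistency of Algorithm 1 are given by Theorem 3. ∎

On Bernoulli instances, the same two theorems and Fatou's lemma show that Algorithm 1 has $\kappa=1$ almost surely.

## C Proofs for Ensemble Methods (Section 5)

**Proof of Theorem 5.** Uniformly over scales and stages, $l_i=2^{k-m-i(m+2)}=2^{k-o(k)}$ and $s_i=2^{o(k)}$. For large $k_0$, the $l_i$ are therefore integers, and each request probability is $2^{-k+o(k)}\le1/2$.

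Consider an audit run in isolation, given $\tau$, on either a fixed sequence or a stochastic instance. Then $Z_i$ is a sum of independent variables in $[-1,1]$ with total variance at most $2s_i$. Bernstein's inequality gives, for either sign,
$$\mathbb P\big(\pm(Z_i-\mathbb EZ_i)\ge\eta s_i/4\big)\le e^{-\eta^2s_i/70}=e^{-2^i}.\tag{10}$$
Until the alarm, every audit behaves as it would in isolation.

An audit of scale $m$ makes $O(k4^m)$ requests in expectation. Since $v\le k$, the number of audits in epoch $k$ is conditionally Poisson with mean $O(k)$. The conditional expected number of requests is $O(k^2)$.

**First part: only finitely many misses.** By Fubini's theorem it suffices to treat a fixed reward sequence. Fix a scale $m$ and consider epochs $k\ge m^2$.

Call a segment *bad* if the sum of $x_t(a)-x_t(b)$ over it is at least $2\eta n$ for some $a$. The sequence is fixed, so the bad segments are determined at the end of the warm-up. An epoch is *missed* if it has a bad segment and no alarm has been raised by the end of the first one.

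We use Pliss's counting argument [11] on that segment. Let $\xi_1,\dots,\xi_n$ be its values of $x_t(a)-x_t(b)$, and put $P_\tau=\sum_{s\le\tau}(\xi_s-\eta)$. This sequence starts at $0$, ends at least at $\eta n$, and has increments at most $1$. So at least $\eta n$ positions $\tau\ge1$ are running maxima. At least $3\eta n/4$ of them satisfy $\tau\ge l_1$.

For such a $\tau$, and every stage $i$,
$$\sum_{s\in S_i}\xi_s\ge\eta l_i-l_{i+1}=\tfrac34\eta l_i,\qquad\text{so}\qquad\mathbb EZ_i\ge\tfrac34\eta s_i.$$
By (10), all stages pass with probability at least $1-\sum_{i\ge1}e^{-2^i}\ge2/3$. Each audit of this arm and segment therefore succeeds with probability at least $\eta/2$.

The conditional probability that the epoch is missed is thus at most
$$q_v=\exp\{-\varepsilon(1+v)16^{-m}\eta/2\}.$$
An epoch that has a bad segment and is not missed increases $v$. The expected number of missed epochs that begin with a given value of $v$ is therefore at most $q_v/(1-q_v)$. This is summable over $v$, so almost surely only finitely many epochs are missed.

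**Second part: adversarial regret.** Consider any initial portion of an epoch $k$ that is not missed, and any arm $a$.

- The warm-up and the plays of $\mathcal B$ away from $b$ contribute at most $2w_k$.
- Almost surely, for large $k$, there are at most $w_k$ requests. This follows from Markov's inequality and the Borel–Cantelli lemma.
- Before the alarm, the main part consists of complete segments that are not bad and at most one further segment. The sum of $x_t(a)-x_t(b)$ over it is at most $3\eta2^k$.
- Almost surely, the regret after the alarm is $O(k2^{k/2})$, by Lemma 5 with $z=k$.

The total is at most $(3\eta+o(1))2^k$. A time $T$ in epoch $k>k_0$ satisfies $T\ge2^{k-1}$. Summing over epochs gives $\limsup_TR_T/T\le12\eta$. Now let $m\to\infty$.

**Third part: stochastic regret.** On its own clock, $\mathcal B$ faces the stochastic instance. Its rounds therefore contribute at most $\bar R_T(\mathcal B)$.

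Epoch $k$ ends before time $2^{k+2}$. By Markov's inequality, $\mathcal B$ makes fewer than $w_k/2$ suboptimal pulls in its first $2^{k+2}$ steps, except with probability $O(k2^{-0.9k})$. In that case $b$ is optimal, and the third kind of alarm cannot occur.

If $b$ is optimal, then $\mathbb EZ_i\le0$. By (10), an audit passes its last stage with probability at most $e^{-k}$. Its expected number of requests is at most
$$2s_1+\sum_{i\ge2}2s_ie^{-2^{i-1}}=O(4^m).$$
Two audits request a common round with probability at most $O(k^2)\cdot2^k\cdot2^{-2k+o(k)}$.

An alarm in epoch $k$ therefore has probability $O(k2^{-0.9k})$. Hence $\mathbb Ev$ is bounded uniformly in $k$ and $\varepsilon$. Given an alarm, Exp3-IX has expected regret $O(2^{k/2})$, so its total contribution is finite.

The expected number of requests in epoch $k$ is at most
$$O\Big(\varepsilon(1+\mathbb Ev)\sum_m2^m16^{-m}4^m\Big)+O(k^2)\cdot O(k2^{-0.9k}).$$
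The first term is $O(\varepsilon)$, and the second is summable over $k$. There are $O(1+\log T)$ epochs up to time $T$. ∎

## D Proof for Deterministic Rewards (Section 6)

**Proof of Proposition 1.** Pull each arm once and record its reward $r(a)$. In each later round $t$, play a uniform arm with probability $\varepsilon/t$, and otherwise play a maximizer of $r$. If an observed reward ever differs from its recorded value, start Algorithm 1 afresh. The bound on deterministic instances is immediate.

If the switch occurs, Theorem 3(i) applies from that time. If it never occurs, Fact 1 gives $\sum_t\mathbb I\{x_t(a)\ne r(a)\}/t<\infty$ almost surely for every $a$. By Kronecker's lemma, these rounds have density zero. The exploration rounds also have density zero almost surely, so $\limsup_TR_T/T\le0$. ∎

## E Miscellaneous Supporting Results

We use two standard martingale facts [13, Chapter 12].

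**Fact 1 (Lévy's Borel–Cantelli lemma).** Let $(\mathcal G_k)$ be a filtration with $E_k\in\mathcal G_{k+1}$. Almost surely, infinitely many $E_k$ occur if and only if $\sum_k\mathbb P(E_k\mid\mathcal G_k)=\infty$.

**Fact 2 (Strong law).** Let $\xi_t$ be uniformly bounded martingale differences, and let $\chi_t\in\{0,1\}$ be predictable. Almost surely, for every $\epsilon>0$, we have $|\sum_{t\le T}\chi_t\xi_t|\le\epsilon\sum_{t\le T}\chi_t+O(1)$.

**Lemma 4 (The constant).** *Fix $0<p<q<1$. For $s\ge0$, let $\psi(s)=\max_{0<y<1}\{sy-\mathrm{kl}(p,y)\}$. The maximizer $y_p(s)$ is the unique solution in $(0,1)$ of*
$$\frac{y-p}{y(1-y)}=s.$$
*The function $g(s)=\psi(s)/s$ increases strictly from $p$ to $1$. Let $\theta$ solve $g(\theta)=q$. Then $f(u)=y_p(\theta u)$ attains the minimum defining $I$, and*
$$I(p,q)=\int_0^\theta\big(q-g(s)\big)\,ds>0.$$
*The function $I$ is smooth on $\{0<p<q<1\}$, and $I(p,p+\Delta)\sim\Delta^2/(p(1-p))$ as $\Delta\downarrow0$.*

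*Proof.* The map $y\mapsto\mathrm{kl}(p,y)$ has derivative $(y-p)/(y(1-y))$ and positive second derivative. Hence $y_p(s)$ is smooth in $(p,s)$, has positive derivative in $s$, and increases from $p$ to $1$.

Since $\psi(0)=0$ and $\psi'=y_p$, we have $g(s)=\int_0^1y_p(su)\,du$. So $g$ has the same properties, and $\int_0^1f=q$.

Every admissible function $\tilde f$ satisfies $\mathrm{kl}(p,\tilde f(u))\ge\theta u\tilde f(u)-\psi(\theta u)$, with equality for $f$. Integrating against $du/u$ proves that $f$ is optimal and gives the formula.

Smoothness follows from the implicit function theorem. The small-gap expansion follows from $g(s)=p+p(1-p)s/2+O(s^2)$. ∎

**Lemma 5 (Exp3-IX).** *Run Exp3-IX with horizon $n$ on at most $K$ arms. Against every adversary and for every $z\ge0$,*
$$\mathbb P\Big(\max_{T\le n}R_T>C(1+z)\sqrt n\Big)\le2e^{-z},$$
*where $C$ depends only on $K$. In particular, $\mathbb ER_n=O(\sqrt n)$.*

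*Proof.* With one arm the regret is zero. For $k\ge2$ arms, Theorem 1 of [10] gives a tuning, independent of $\delta$, under which
$$R_n\le2\sqrt{2kn\log k}+\Big(\sqrt{2kn/\log k}+1\Big)\log(2/\delta)$$
with probability at least $1-\delta$. Take $\delta=2e^{-z}$.

To bound the running maximum, modify the adversary so that all rewards become zero as soon as the regret exceeds this bound. The regret then stays above the bound until time $n$, so the same probability estimate applies. Integrating the tail bounds the expectation. ∎
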